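# Intersection Safety Verification through Single-machine Scheduling, with a Margin of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the safety of an intersection with many conflict areas can be verified one area at a time, up to a margin that does not grow with the number of vehicles or areas. The vehicles follow fixed paths, cannot stop, can follow any sufficiently gentle speed profile, and have speed ranges of relative width comparable to $w$. Conflict areas have bounded density along each path, and any two paths share a bounded number of them. Under these assumptions, if each area is safe on its own after being enlarged by $O(1/w)$ area lengths, then a single input avoids collisions at all areas. This gives a non-blocking supervisor that decides on overrides in near-linear time and computes safe inputs in expected polynomial time. The order $1/w$ is necessary for the decomposition. Unless P = NP, no polynomial-time method achieves a margin $w^{-1+\varepsilon}$ when $w$ is part of the input. We also treat rear-end collisions, for a common speed range and boundedly many routes per area and shared lanes per route. The constant in the margin is large.

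## 1. Introduction

Roughly a quarter of road deaths in the United States occur at or near intersections (see [1]). One remedy is a supervisor that leaves drivers in control and overrides them when a collision is about to become unavoidable. At every time step, the supervisor must solve a *verification problem*: it must decide whether some input still avoids all future collisions. The main obstacle is the cost of this decision for many vehicles.

When the intersection is modeled as a single conflict area, verification is NP-hard. Colombo and Del Vecchio [6, 7] nevertheless obtain polynomial-time supervisors with a bounded error, by scheduling jobs of equal length on one machine. In that model, the whole intersection is reserved for one crossing stream at a time, so the supervisor becomes more conservative as the intersection grows.

Ahn and Del Vecchio [1] remove this conservatism by using many conflict areas. They cast verification as job-shop scheduling and, for first-order vehicles, as a mixed-integer linear program. Their computation time grows exponentially with the number of vehicles, and they leave second-order dynamics and rear-end collisions open. Later work addresses these features [2, 3, 4], but still solves mixed-integer programs. The decomposition in [8] is exact, and it separates vehicles that do not conflict. A related crossing problem is NP-complete even on a grid [9]. To our knowledge, for vehicles that cannot stop, no polynomial-time supervisor was known whose error is independent of the size of the intersection.

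In this paper, we construct such a supervisor. Its error is measured by a *margin* $\lambda$: it overrides only if a collision would be unavoidable with every conflict area enlarged by $\lambda$ at both ends. Let $w$ measure the relative width of the speed ranges. Our assumptions, stated in Section 2, are that the vehicles can follow gentle speed profiles, that conflict areas have bounded density, and that two paths share boundedly many areas. We prove the following.

- A margin $O(1/w)$ decouples the job shop into independent single machines, however the conflicts are chained together (Theorem 1).
- The same order of margin handles rear-end collisions, for a common speed range and boundedly many routes per area and shared lanes per route (Theorem 2).
- The resulting supervisor is safe and non-blocking (Theorem 3).
- The decoupling fails at margin $1/(64w)$. With $w$ part of the input, verification with margin $w^{-1+\varepsilon}$ is NP-hard (Theorem 4).

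Our proof builds on the packet-routing theorem of Leighton, Maggs and Rao [11]. In particular, we use Rothvoß's method [13] of fixing random delays level by level while controlling conditional expectations. Those arguments let jobs wait at their sources, reach a constant load per machine, and then slow the whole schedule down. Moving vehicles can neither wait nor be slowed by a large factor. We replace the initial wait by a random cruising speed, and we remove the remaining collisions within the given speed and acceleration limits. We also count expected collisions per stretch of path, instead of load per machine, which gives the order $1/w$ without a logarithmic loss.

Section 2 describes the model and Section 3 states the problems. They are solved in Section 4. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. System Definition

We use the model of [1], with $n$ vehicles and $m$ conflict areas. Vehicle $j$ has dynamics
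$$\dot x_j=f_j(x_j,u_j),\qquad y_j=h_j(x_j),$$
where $y_j$ is its position along a fixed path. If area $i$ lies on this path, it occupies one interval $(\alpha_{ij},\beta_{ij})$. As in [1], we first consider only collisions inside conflict areas. Rear-end collisions are added in Section 4.2.4.

Choose units so that no area is longer than 1 and no speed exceeds 1. The *pace* of a vehicle is the reciprocal of its speed. Fix an integer $\kappa\ge2$, and let $0<w\le1$.

**Assumption 1 (Vehicles).**

(a) Every admissible input keeps the pace of vehicle $j$ in an interval $[\sigma_j^-,\sigma_j^+]\subseteq[1,\kappa]$, where $w\le\sigma_j^+-\sigma_j^-\le\kappa w$.

(b) Suppose a position signal starts with the current position and speed, keeps its pace in this interval, and has a $(1/\kappa)$-Lipschitz speed. Then some admissible input produces it.

This covers the single integrators of [1], for which any admissible speed can serve as the current one. It also covers nonlinear second-order vehicles with bounded speed, provided that all accelerations in $[-1/\kappa,1/\kappa]$ are available at every position and speed. We specify inputs through the position signals in (b).

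**Assumption 2 (Intersection).**

(a) Each half-open unit stretch of a path contains at most $\kappa$ entry points $\alpha_{ij}$.

(b) Any two paths have at most $\kappa$ conflict areas in common.

The number of areas on a path and the number of paths through an area are both unrestricted. Some condition like (b) is needed. Two vehicles that enter a long chain of overlapping areas from opposite ends must collide, although they could avoid meeting in any one area.

Running times refer to rational data and fixed $\kappa$.

## 3. Problem Statement

For $\lambda\ge0$, let $B_i^\lambda$ be the set of outputs $\mathbf y$ for which at least two vehicles $j$ satisfy
$$y_j\in(\alpha_{ij}-\lambda,\ \beta_{ij}+\lambda).$$
Let $B^\lambda=\bigcup_iB_i^\lambda$. The *bad set* is $B=B^0$, and an input signal is *safe* if the output avoids $B$ forever.

The *capture set* $\mathcal{CS}^\lambda$ consists of the states from which every input leads to $B^\lambda$ at some time $t\geq0$. Write $\mathcal{CS}=\mathcal{CS}^0$. Define $\mathcal{CS}_i^\lambda$ in the same way from $B_i^\lambda$, so that it ignores all areas other than $i$.

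**Problem 1 (Verification with margin $\lambda$).** Given $\mathbf x(0)$, either return a safe input signal or correctly report that $\mathbf x(0)\in\mathcal{CS}^\lambda$.

For $\lambda=0$, this is the verification problem of [1]. The supervisor acts every $\tau$ time units. At time $k\tau$, let $\hat{\mathbf x}$ denote the state reached by holding the drivers' input $\mathbf u^k_{driver}$ for one step.

**Problem 2 (Supervisor design with margin $\lambda$).** Given a safe input signal at time 0, design a supervisor with the following properties.

- *Spec 1.* It returns $\mathbf u^k_{driver}$ whenever $\hat{\mathbf x}\notin\mathcal{CS}^\lambda$.
- *Spec 2.* It returns an input at every step, and the output never enters $B$.

## 4. Problem Solution

Section 4.1 recalls the main probabilistic tool. Section 4.2 solves Problem 1, and Section 4.3 builds the supervisor.

### 4.1 The local lemma

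Consider finitely many independent random variables and finitely many events. Each event $E$ is determined by a nonempty set of $|E|$ variables. Moser and Tardos [12, Theorem 1.2] prove the following. Suppose numbers $x_E\in(0,1)$ satisfy
$$\Pr(E)\le x_E\prod_{E'}(1-x_{E'}),$$
where $E'$ ranges over the other events sharing a variable with $E$. Then repeatedly resampling the variables of an occurring event reaches an outcome in which no event occurs. The expected number of resamplings is at most $\sum_E x_E/(1-x_E)$.

We use this standard consequence.

**Lemma 1.** *Let $0<\gamma\le1/2$. Suppose that, for every variable, the events involving it satisfy*
$$\sum_E\Pr(E)\,e^{2\gamma|E|}\le\gamma.$$
*Then all events can be avoided, and the expected number of resamplings is at most the number of variables.*

*Proof.* Discard events of probability zero, and put $x_E=\Pr(E)e^{2\gamma|E|}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product above is at least $e^{-2\gamma|E|}$. Also, $\sum x_E/(1-x_E)\le2\sum x_E$, which is at most $2\gamma$ times the number of variables. ∎

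### 4.2 Solution of Problem 1

#### 4.2.1 Single-machine scheduling

An *operation* is a pair $(i,j)$ such that area $i$ lies on path $j$ and $y_j(0)<\beta_{ij}$. Let $N$ be the number of operations. The distance, release time and deadline of an operation are
$$p_{ij}=\max\{\alpha_{ij}-y_j(0),0\},\qquad R_{ij}=\sigma_j^-p_{ij},\qquad D_{ij}=\sigma_j^+p_{ij}.$$
The *entry time* of the operation is the first time at which $y_j\ge\alpha_{ij}$. Under every input, it lies in the *window* $[R_{ij},D_{ij}]$.

**Problem 3 (Single-machine test).** Given $\mathbf x(0)$ and $\lambda>0$, determine whether $\mathbf y(0)\notin B^\lambda$ and, for each area $i$ separately, there are times $t_{ij}$ such that
$$R_{ij}\le t_{ij}\le D_{ij},\qquad |t_{ij}-t_{ij'}|\ge\lambda\quad(j\ne j').\tag{1}$$

Condition (1) asks for a schedule of jobs of equal length $\lambda$ on one machine. For $s$ jobs, this is decided in $O(s\log s)$ arithmetic operations [10], so all areas together take $O(N\log N)$. Times at different areas are unrelated, and need not belong to any one trajectory.

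**Lemma 2.** *If (1) has no solution for area $i$, then $\mathbf x(0)\in\mathcal{CS}_i^\lambda$. In particular, the answer* no *to Problem 3 implies $\mathbf x(0)\in\mathcal{CS}^\lambda$.*

*Proof.* Suppose an input avoids $B_i^\lambda$, and let $t_{ij}$ be its entry times. Then $y_j(t_{ij})\in[\alpha_{ij},\beta_{ij})$. Speeds are at most 1, so $|t_{ij}-t_{ij'}|<\lambda$ would put both vehicles in the enlarged area at time $t_{ij}$. Hence these times satisfy (1). ∎

It remains to prove that the answer *yes* implies safety. A vehicle spends at most $\kappa$ time units in an area, so entry times that differ by at least $\kappa$ cause no collision. Call a pair of operations $(i,j),(i,j')$ with $j\ne j'$ *live* if their windows are less than $\kappa$ apart. Only live pairs can collide. Call an operation *far* if
$$wp_{ij}\ge\frac{\lambda}{4\kappa^2}.$$

**Lemma 3.** *Suppose (1) holds and $\lambda\ge4\kappa^2$. Then both operations of a live pair are far, and their distances differ by a factor of at most $2\kappa$.*

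*Proof.* Let $p=p_{ij}$ and $p'=p_{ij'}$. We have $p'\le R_{ij'}\le D_{ij}+\kappa\le\kappa p+\kappa$. The windows have lengths at most $\kappa wp$ and $\kappa wp'$. Thus (1) gives
$$\lambda\le\kappa wp+\kappa+\kappa wp'\le2\kappa^2(wp+1).$$
It follows that $wp\ge\lambda/(4\kappa^2)\ge1$, and then $p'\le2\kappa p$. The argument is symmetric in the two operations. ∎

#### 4.2.2 Smooth random delays

We now define delays that vary slowly enough for a vehicle to follow them. Fix an integer $\ell_0=\ell_0(\kappa)$ so large that
$$2^{\ell_0}\ge12\kappa,\qquad\sum_{\ell>\ell_0}2^{-\ell/4}\le\frac1{100},\tag{2}$$
$$4e\cdot2^{6\ell(\ell+1)}\exp\Big(-\frac{2^{\ell/2}}{10\kappa^2}\Big)\le1\qquad\text{for all }\ell\ge\ell_0.\tag{3}$$
Let $\ell_1\ge\ell_0$ be an integer, to be chosen later. Put $K_\ell=4^\ell/w$, $K=K_{\ell_0}$, and $\varphi(s)=3s^2-2s^3$.

**Definition 1.** For each path $j$ and each *level* $\ell\in\{\ell_0,\dots,\ell_1\}$, take independent *knots* $X_{j\ell q}$, $q=0,1,\dots$. They are zero for $q\le1$, and uniform on $\{0,\dots,2^\ell-1\}$ for $q\ge2$. For $0\le s\le1$, set
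$$g_{j\ell}\big((q+s)K_\ell\big)=(1-\varphi(s))X_{j\ell q}+\varphi(s)X_{j,\ell,q+1}.$$
The *delay* at distance $p\ge0$ is $d_j(p)=\sum_\ell g_{j\ell}(p)$.

The delay is continuously differentiable and vanishes on $[0,K]$. We have $|g_{j\ell}'|\le\frac32w2^{-\ell}$ and $|g_{j\ell}''|\le6\cdot8^{-\ell}$, so (2) gives
$$|d_j'|\le\frac w4,\qquad|d_j''|\le\frac1{4\kappa}.\tag{4}$$
Level $\ell$ vanishes on $[0,K_\ell]$, and therefore
$$0\le d_j(p)\le2a(p),\qquad\text{where }a(p)=\min\{\sqrt{wp},\,2^{\ell_1}\}.\tag{5}$$

Call a set $\Phi\subset\mathbb R$ *thin* if its intersection with every interval of length $2^{\ell_1}$ has diameter at most $2\kappa$. Translations and reflections preserve thinness. For thin $\Phi$,
$$\Pr\big(d_j(p)\in\Phi\big)\le5\kappa\,2^{-\ell}\qquad\text{if }p\ge2K_\ell,\tag{6}$$
even when all knots other than the level-$\ell$ knots of path $j$ are fixed. Indeed, one of the two adjacent knots has weight at least $1/2$. As it varies, $d_j(p)$ takes $2^\ell$ values, spaced at least $1/2$ apart within an interval of length $2^\ell$. At most $4\kappa+1$ of them lie in $\Phi$.

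**Definition 2.** A *constraint* joins a point $p$ of path $j$ to a point $p'$ of another path $j'$. It is *violated* if $d_j(p)-d_{j'}(p')$ lies in a given thin set.

The *block* $(j,b)$ is the stretch $[bK,(b+1)K)$ of path $j$. A constraint belongs to the blocks containing its two ends.

The *load* of block $(j,b)$ is the maximum, over all values of the unfixed knots of path $j$, of the expected number of violated constraints belonging to the block. The expectation is over the unfixed knots of the other paths.

On a block, the delay is governed by two knots from each level. The next lemma turns a small expected number of violations per block into no violations at all.

**Lemma 4.** *Consider finitely many constraints, at most $\kappa$ between any two paths. Suppose every block has load at most $1/100$ before any knot is fixed. Then some choice of knots violates no constraint. It can be found in expected time polynomial in the size of the system and in $2^{\ell_1(\ell_1+1)}$.*

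*Proof.* We fix the levels $\ell=\ell_1,\dots,\ell_0+1$ in this order, so that fixing level $\ell$ raises each load by at most $2^{-\ell/4}$. By (2), all loads then stay at most $1/50$.

Suppose the levels above $\ell$ have been fixed in this way, and let $Z=2^{\ell(\ell+1)}$. The unfixed knots governing a block have at most $Z$ joint values, all equally likely. Discard the constraints that can no longer be violated. Each remaining one is violated with probability at least $Z^{-2}$. Since loads are below 1, each block has at most $Z^2$ remaining constraints.

Take a block $(j,b)$ and a joint value $\xi$ of its unfixed knots. Let $Y$ be the conditional expected number of its violated constraints, given $\xi$ and the level-$\ell$ knots of the other paths. Then $\mathbb EY$ is at most the current load.

Each constraint contributes one term to $Y$. If its other end satisfies $p'\le K_\ell$, this term is constant. Otherwise $p'\ge2K_{\ell-1}$, and (6) at level $\ell-1$ bounds the term by $10\kappa2^{-\ell}$. Group these latter terms by the other path. This expresses $Y$ as a nonnegative constant plus independent variables in $[0,M]$, where $M=10\kappa^22^{-\ell}$. Their total variance is at most $M\,\mathbb EY\le M/50$. Bernstein's inequality with $\epsilon=2^{-\ell/4}$ gives
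$$\Pr(Y>\mathbb EY+\epsilon)\le\exp\Big(-\frac{\epsilon^2}{2(M/50+M\epsilon/3)}\Big)\le\exp\Big(-\frac{2^{\ell/2}}{10\kappa^2}\Big).$$

Each such event involves at most $2Z^2$ knots. Conversely, a level-$\ell$ knot governs at most $2\cdot4^{\ell-\ell_0}\le Z$ blocks. Each of these has at most $Z^2$ constraints, and the block at the other end of a constraint has at most $Z$ values of $\xi$. So a knot is involved in at most $Z^4$ events.

By (3), Lemma 1 applies with $\gamma=1/(4Z^2)$. Fix level $\ell$ so that none of the events occurs. Since every value of $\xi$ was included, each load rises by at most $\epsilon$.

When only level $\ell_0$ remains, take the violations themselves as the events. Each involves at most four knots. A knot governs two blocks, so the events involving it have total probability at most $2/50$. As $e/25<1/8$, Lemma 1 applies with $\gamma=1/8$.

Only knots governing a block that has a constraint matter, and the others can be set to zero. All expectations are computed by enumerating at most $Z^2$ outcomes per constraint. This gives the running time. ∎

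#### 4.2.3 Cruising speeds

The hypothesis of Lemma 4 fails if many vehicles reach an area at about the same time. We show that (1) allows us to spread them out by choosing one cruising speed per vehicle.

**Theorem 1.** *There is a constant $C=C(\kappa)$ such that the following holds under Assumptions 1 and 2, for every $\lambda\ge C/w$. If the answer to Problem 3 is* yes*, then a safe input exists. It can be found in expected time polynomial in the size of the instance, which includes $w$. Consequently, Problem 1 is solved, and*
$$\bigcup_i\mathcal{CS}_i^0\ \subseteq\ \mathcal{CS}\ \subseteq\ \bigcup_i\mathcal{CS}_i^\lambda\ \subseteq\ \mathcal{CS}^\lambda.\tag{7}$$

*Proof.* The outer inclusions in (7) are immediate. The middle one follows from the first claim and Lemma 2. To prove the first claim, assume $N\ge1$ and put
$$\delta=\frac1{3000\kappa^3},\qquad\eta=\frac K\lambda\le\frac{4^{\ell_0}}C.$$
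Let $\ell_1\ge\ell_0$ be the least integer with $\delta2^{\ell_1}\ge\ln N+6$. We will require $\eta$ to be small in terms of $\kappa$ alone, which determines $C$. In particular, take $\eta\le1/(8\kappa^2)$. Then Lemma 3 applies, and a far operation lies in a block with index
$$b\ge b_0:=\frac1{4\kappa^2\eta}-1\ge1.$$
Its distance is at least $2K$.

*Step 1: trajectories.* Let $G\ge\max p_{ij}$ be a power of two of polynomial bit length. Independently for each $j$, choose a cruising pace $\theta_j$ uniformly from the points
$$\sigma_j^-+\frac w4+\frac{wq}{2G},\qquad q=0,\dots,G-1.$$
Let $\sigma_j^0$ be the current pace, and define
$$S_j(p)=\int_0^p\Big(\theta_j+(\sigma_j^0-\theta_j)\max\{0,1-x/K\}\Big)dx,\qquad T_j=S_j+d_j.$$
Vehicle $j$ is to cover distance $p$ at time $T_j(p)$.

On $[0,K]$, the pace $T_j'$ lies between $\sigma_j^0$ and $\theta_j$. Beyond $K$, it is within $w/4$ of $\theta_j$. It is therefore admissible everywhere. By (2) and (4), $|T_j''|\le1/(4\kappa)$. The acceleration is $-T_j''/(T_j')^3$, and $T_j'\geq1$, so Assumption 1(b) applies. It remains to make the entry times of each live pair differ by at least $\kappa$.

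*Step 2: arrival density.* We claim that, for every area $i$ and every interval $J$ of length $|J|\ge1$,
$$\sum_{j:\ (i,j)\text{ far}}\Pr\big(S_j(p_{ij})\in J\big)\le\frac{120\kappa^2|J|}\lambda.\tag{8}$$

First let $|J|=1$. For $p\ge K$, we have $S_j(p)=\theta_j(p-K/2)+\sigma_j^0K/2$. Its possible values are spaced at least $wp/(4G)$ apart. Each term in (8) is thus at most $4/(wp_{ij})+1/G\le5/(wp_{ij})$.

Only operations whose windows meet $J$ contribute. If there are any, let $p$ be their least distance. Any other one has distance at most $\kappa p+1\le2\kappa p$. All their windows therefore lie in an interval of length $1+4\kappa^2wp$. By (1), their number is at most
$$1+\frac{1+4\kappa^2wp}\lambda\le\frac{12\kappa^2wp}\lambda,$$
where we used $4\kappa^2wp\ge\lambda\ge1$. So the sum is at most $60\kappa^2/\lambda$. Covering a general $J$ by at most $2|J|$ unit intervals proves (8).

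*Step 3: few neighbors suffice.* We consider only blocks that contain an operation of a live pair. Put
$$a_b=a(bK)=\min\{2^{\ell_0}\sqrt b,\ 2^{\ell_1}\}.$$
If a live pair has one distance $p$ in block $(j,b)$, then by Lemma 3 its other distance $p'$ satisfies
$$\frac{bK}{2\kappa}\le p'\le4\kappa bK,\qquad\frac{a_b}{2\kappa}\le a(p')\le4\kappa a_b.\tag{9}$$

Call $j'$ a *neighbor* of $(j,b)$ if such a pair joins $j$ to $j'$ and satisfies $|S_j(p)-S_{j'}(p')|\le9\kappa a_b$. By (5) and (9), both delays of a live pair at this block lie in $[0,8\kappa a_b]$. Hence only pairs involving neighbors can have entry times less than $\kappa$ apart.

Suppose the paces have been fixed so that every block $(j,b)$ has fewer than $\mu_b=\lceil\delta a_b\rceil$ neighbors. For each live pair, introduce a constraint that is violated when $|T_j(p)-T_{j'}(p')|<\kappa$. Its forbidden set is an interval of length $2\kappa$, which is thin.

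The largest $\ell\le\ell_1$ with $p'\ge2K_\ell$ satisfies $2^\ell\ge a(p')/3$. By (6) and (9), whatever the knots of path $j$, the constraint is violated with probability at most $30\kappa^2/a_b$. Each neighbor accounts for at most $\kappa$ constraints. The load is therefore at most
$$\delta a_b\cdot\kappa\cdot\frac{30\kappa^2}{a_b}=\frac1{100}.$$
Lemma 4 now gives a safe input. It runs in expected polynomial time, because $\ell_1=O(\log\log(N+2))$.

*Step 4: choosing the paces.* For a block $(j,b)$ and a set $V$ of $\mu_b$ other vehicles, let $E(j,b,V)$ be the event that all members of $V$ are neighbors of $(j,b)$. It involves $\mu_b+1$ paces. We must avoid all these events.

Let $c=11000\kappa^5$, and require $c\eta\le e^{-3}\delta$. We apply (8) twice, with $|J|=18\kappa a_b$.

First, a block contains at most $2\kappa K$ operations. So, for every value of $\theta_j$,
$$\sum_{j'}\Pr\big(j'\text{ is a neighbor of }(j,b)\mid\theta_j\big)\le c\eta a_b\le e^{-3}\mu_b.\tag{10}$$
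Second, a vehicle $j'$ has at most $5\kappa^2bK$ operations in the distance range (9). Conditioning on $\theta_{j'}$ and then averaging gives
$$\sum_j\Pr\big(j'\text{ is a neighbor of }(j,b)\big)\le c\eta\,b\,a_b\le e^{-3}b\mu_b.\tag{11}$$

Given $\theta_j$, the events in (10) are independent. For $\nu=e^{-3}\mu$ and an integer $\mu\geq1$,
$$\frac{\nu^\mu}{\mu!}\le e^{-2\mu},\qquad\frac{\nu^{\mu-1}}{(\mu-1)!}\le e^{3-2\mu}.$$
It follows that
$$\sum_V\Pr\big(E(j,b,V)\big)e^{\mu_b+1}\le e^{1-\mu_b},$$
$$\sum_{V\ni j'}\Pr\big(E(j,b,V)\big)e^{\mu_b+1}\le\Pr\big(j'\text{ is a neighbor of }(j,b)\big)\,e^{4-\mu_b}.$$

Fix one pace $\theta_{j'}$, and sum $\Pr(E)e^{|E|}$ over the events involving it. There are two kinds of blocks.

- At most $N$ blocks under consideration have $a_b=2^{\ell_1}$. They contribute at most $Ne^{4-\delta2^{\ell_1}}\le e^{-2}<1/4$.
- The other blocks have $\mu_b\ge\delta\sqrt b$. By (11), they contribute at most
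$$\sum_{b\ge b_0:\ a_b<2^{\ell_1}}(1+b\mu_b)e^{1-\mu_b}\le\sum_{b\ge b_0}6b\,e^{-\delta\sqrt b/2}.$$

The last expression is the tail of a convergent series that depends only on $\kappa$. Since $b_0\to\infty$ as $\eta\to0$, it is at most $1/4$ for small $\eta$. Thus Lemma 1 applies with $\gamma=1/2$.

The expected number of resamplings is at most $n$. An occurring event is found by listing the neighbors of each block, so the sets $V$ never need to be enumerated. ∎

The proof uses Assumption 2(b) only within one block. It is therefore enough that every stretch of length $K$ of a path shares at most $\kappa$ areas with any one other path.

#### 4.2.4 Shared lanes

We now allow any number of vehicles on each path, and we allow paths to merge and split. We call the distinct paths *routes*, give them coordinates $y\geq0$, and apply Assumption 2 to routes.

A *shared lane* of routes $r\ne r'$ starts at the entry of a common area $i$ and has a length $L\le\infty$. The positions $\alpha_{ir}+z$ and $\alpha_{ir'}+z$ are the same place for $0\le z\le L$. A vehicle on either route thus has a lane coordinate $z$, which is negative before the lane. A common approach lane can be given a dummy area far behind all vehicles. For two vehicles on the same route, the whole route counts as a shared lane, with $z=y$.

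We add to $B^\lambda$ the outputs in which two such vehicles have lane coordinates
$$z,z'\in[-\lambda,L+\lambda],\qquad|z-z'|<1+\lambda.$$
For $\lambda=0$, these are the rear-end collisions. The sets $\mathcal{CS}^\lambda$ and Problems 1–3 now refer to this bad set. Lemmas 2 and 3 remain valid.

**Assumption 3.** All vehicles have the same pace interval $[\sigma^-,\sigma^+]$. Each area lies on at most $\kappa$ routes. Each route has at most $\kappa$ shared lanes with other routes in total.

**Theorem 2.** *There is a constant $C'=C'(\kappa)$ such that the following holds under Assumptions 1–3, for every $\lambda\ge C'/w$. If the answer to Problem 3 is* yes*, then some input avoids both side and rear-end collisions. For fixed $w$, it can be found in expected polynomial time.*

*Proof.* Let $\ell_1$ be the least integer with $2^{\ell_1}\ge1000\kappa^3K$. Put
$$A=2^{\ell_1+1},\qquad H=5\kappa A,\qquad\bar\sigma=\sigma^-+w/2.$$
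Since $H=O(1/w)$, we can choose $C'$ so that $\lambda\ge28\kappa^2H$.

*Timetables.* Choose a phase $c_r\in\{0,A,\dots,H-A\}$ for each route so that, for each shared lane of distinct routes,
$$\operatorname{dist}\big(\bar\sigma\alpha_{ir}+c_r-\bar\sigma\alpha_{ir'}-c_{r'},\ H\mathbb Z\big)\ge2A.\tag{12}$$
This can be done greedily, since each shared lane excludes at most four of the $5\kappa$ values. Give route $r$ the timetable
$$\Theta_r(y)=\bar\sigma y+c_r+d_r(y+2K_{\ell_1}).$$
By (5), its delay lies in $[0,A]$.

For each area $i$ and each two routes through it, introduce a constraint that is violated when
$$\Theta_r(\alpha_{ir})-\Theta_{r'}(\alpha_{ir'})\in(-\kappa,\kappa)+H\mathbb Z.$$
This set is thin. By (6) at level $\ell_1$, each load is at most $2\kappa K\cdot\kappa\cdot5\kappa2^{-\ell_1}\le1/100$. Lemma 4 gives timetables that violate no constraint. For fixed $w$, the level $\ell_1$ is a constant.

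*Joining the timetables.* Let a vehicle $j$ on route $r$ reach position $y$ at time $\Theta_r(y)+o_j(y)$, where this time is zero at $y_j(0)$. We define the offset $o_j$ in three phases.

1. Over the first distance $K$, use the pace $(1-s)\sigma_j^0+s\Theta_r'(y)$, where $s=(y-y_j(0))/K$. This changes $o_j$ by at most $\kappa wK\le H$.
2. Over the next distance $6H/w$, raise $o_j$ to the next multiple of $H$ along the profile $\varphi$. This adds at most $w/4$ to the pace.
3. Keep $o_j$ constant afterward.

By (2) and (4), the pace is continuous and admissible, and its derivative is at most $1/\kappa$ in absolute value. So Assumption 1(b) applies. After a distance of at most $7H/w$, the vehicle is *on its timetable*, meaning that $o_j\in H\mathbb Z$. The offset and the delay together change by at most $3H$, so
$$|y_j(t)-y_j(0)-t/\bar\sigma|\le3H\qquad(t\ge0).\tag{13}$$

*Side collisions between different routes.* By Lemma 3, both operations of a live pair have distance at least $\lambda/(4\kappa^2w)\ge7H/w$. Both vehicles are then on their timetables when they enter, and their entry times differ by at least $\kappa$.

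*Rear-end collisions.* If initially $|z-z'|\ge7H$, then (13) keeps $|z-z'|\ge H\ge1$ forever. Since $\mathbf y(0)\notin B^\lambda$, this covers all pairs on one route. It also keeps such pairs out of a common conflict area.

Now take different routes with $|z-z'|<7H$ initially. We may assume $z,z'\le L$, since otherwise one vehicle has left the lane. As $\mathbf y(0)\notin B^\lambda$, one coordinate is below $-\lambda$, and so both are negative. The vehicles approach the area at the start of the lane from distances $p\le p'<p+7H$. By (1),
$$\lambda\le\sigma^+p'-\sigma^-p\le7\kappa H+\kappa wp.$$
Hence $p\ge7H/w$, and both vehicles are on their timetables along the whole lane.

By (12), their passing times at any point of the lane differ by at least $A\ge\kappa$. If they were ever on the lane less than 1 apart, the leader would have passed the follower's position less than $\kappa$ time units earlier. This is a contradiction. ∎

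### 4.3 Solution of Problem 2

The supervisor stores an input signal $\mathbf u_{safe}$ for the entire future. Let $\mathtt{Test}$ solve Problem 3, and let $\mathtt{Plan}$ be the construction in Theorem 1 or Theorem 2.

**Algorithm 1.** $\mathtt{Supervisor}(\mathbf x(k\tau),\mathbf u^k_{driver})$

1. Compute the predicted state $\hat{\mathbf x}$.
2. If $\mathtt{Test}(\hat{\mathbf x})=yes$, replace $\mathbf u_{safe}$ by $\mathtt{Plan}(\hat{\mathbf x})$, starting at time $(k+1)\tau$, and return $\mathbf u^k_{driver}$.
3. Otherwise, keep $\mathbf u_{safe}$ and return its restriction to $[k\tau,(k+1)\tau)$.

This follows the structure of the supervisors in [1, 6]. Keeping the old signal in line 3 is essential, because a safe trajectory may pass through states that fail the test.

**Theorem 3.** *Under the assumptions and margin of Theorem 1 or Theorem 2, and for $\tau\le\lambda$, Algorithm 1 solves Problem 2.*

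*Proof.* Spec 1 follows from Lemma 2. For Spec 2, we show by induction that $\mathbf u_{safe}$ is safe from the current state. This holds at time 0, and line 3 preserves it.

In line 2, the new signal is safe from $\hat{\mathbf x}$. No collision occurs during the step itself. Indeed, vehicles advance by at most $\tau\le\lambda$, so such a collision would put the output of $\hat{\mathbf x}$ in $B^\lambda$, and the test would have failed. ∎

The override decision is deterministic. Randomness affects which safe signal is stored and how long it takes to compute, but it never affects safety.

## 5. Lower Bounds

We now show that the dependence on $w$ cannot be improved, already for the single integrators of [1]. The argument uses graph coloring, as do hardness proofs for routing without waiting [5]. As the model of [1] permits, the instances are specified by their intervals, and we do not require a planar layout.

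We use Zuckerman's theorem [14]: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$.

**Theorem 4.** *Consider identical single integrators with pace interval $[1,1+w]$, under Assumptions 1 and 2 with $\kappa=2$, and with two paths through each area.*

*(a) For every $w\le1/60$, some instance has a state in $\mathcal{CS}$ that lies in no $\mathcal{CS}_i^\lambda$ with $\lambda=1/(64w)$.*

*(b) Fix $0<\varepsilon<1$, and let $w$ be part of the input. Unless P = NP, no polynomial-time algorithm distinguishes states in $\mathcal{CS}$ from states outside $\mathcal{CS}^\lambda$, where $\lambda=w^{-1+\varepsilon}$.*

*Proof.* Take a graph $\Gamma$ on $\{1,\dots,n\}$, an integer $k\ge1$, a margin $\lambda\ge1$, and $w\le1/(4n)$. Put $\Lambda=2\lambda+1$ and $Q=k\Lambda/w$.

There is one vehicle per vertex, starting at position 0. For each edge $\{j,j'\}$, place an area at $(Q+s,Q+s+1)$ on both paths, where $s=(j+j')\bmod n$. The areas on any one path are disjoint, so the assumptions hold. We establish two properties.

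*If $\Gamma$ is $k$-colorable, the state is outside $\mathcal{CS}^\lambda$.* Let $\chi_j\in\{0,\dots,k-1\}$ be the colors. Vehicle $j$ loses time $\chi_j\Lambda$, relative to unit speed, before reaching $Q-\lambda$. This is possible because $(k-1)\Lambda\le w(Q-\lambda)$. It then continues at unit speed. Beyond $Q-\lambda$, vehicles of different colors have positions at least $\Lambda$ apart. They cannot share an enlarged area, which is an open interval of length $\Lambda$.

*If the state is outside $\mathcal{CS}$, then $\chi(\Gamma)\le7k\lambda$.* Under a safe input, let vehicle $j$ reach $Q$ at time $Q+e_j$, where $0\le e_j\le k\Lambda$. On $[Q,Q+n]$, it loses at most $wn\le1/4$ more. If adjacent vertices had $|e_j-e_{j'}|<1/2$, their entry times into their common area would differ by less than $3/4$. Each stays there for at least one time unit, so they would collide. Hence $\lfloor2e_j\rfloor$ is a proper coloring, with at most $2k\Lambda+1\le7k\lambda$ colors.

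For (a), take the complete graph on $n=\lfloor1/(4w)\rfloor\ge15$ vertices, with $k=2$ and $\lambda=n/15\ge1/(64w)$. A single edge is 2-colorable, so each enlarged area is safe on its own. Since $n>14\lambda$, the state is in $\mathcal{CS}$.

For (b), we may assume that $\varepsilon$ is rational. Take $w=1/(4n)$, and build the instances with $\lambda=\lceil w^{-1+\varepsilon}\rceil$ for $k=1,\dots,n$. Let $k^*$ be the least $k$ that the supposed algorithm declares safe. The two properties give
$$k^*\le\chi(\Gamma)\le7\lambda k^*.$$
For large $n$, we have $7\lambda\le n^{1-\varepsilon/2}$. Zuckerman's theorem then implies P = NP. ∎

## 6. Conclusions

Under Assumptions 1 and 2, the capture set of an intersection lies between the union of its single-area capture sets and the same union with margin $O(1/w)$. Up to this margin, the job-shop problem of [1] reduces to independent single-machine tests. This holds for first- and second-order vehicles and for any number of conflict areas. The order of the margin is optimal for this decomposition, and its exponent is optimal for polynomial-time verification unless P = NP. Under Assumption 3, rear-end collisions can be included.

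Two limitations remain. First, the constants produced by (2) and (3) are far too large for use on a road. The theorems determine how the margin scales, and the best constant is open. Second, Theorem 2 bounds the number of shared lanes per route. We do not know whether a margin independent of size exists for networks with unrestricted merging and no overtaking.
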